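# One Threshold Suffices: Lipschitz Links and a Lovász Theorem for Every Embeddable Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to recover discrete predictions from a convex surrogate when the target loss scores several predictions jointly, as in pairwise supervision or structured prediction with a separate score for each part. For submodular losses, the classical answer is to cut all scores at one random threshold. We prove that this answer is universal. For every Lipschitz convex surrogate that embeds a discrete loss, there are a linear order on the reports and a Lipschitz map from scores to distributions such that taking one common random quantile never increases the expected loss. This link is independent of the data and transfers regret with constant one. In particular, the basic linear programming relaxation of every tractable finite-valued constraint language has a lossless, instance-independent, Lipschitz threshold rounding. We deduce that adding a disagreement penalty to any such problem leaves it approximable within a constant factor, and that its optimal hypotheses are determined by their restrictions to boundedly many instances.

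## 1 Introduction

A learner facing a discrete prediction task usually fits real-valued scores by minimizing a convex surrogate loss, and then converts the scores to predictions with a link function. Finocchiaro, Frongillo and Waggoner [5] put this practice on a systematic footing. They show that whenever a polyhedral surrogate *embeds* the target loss, thickening its optimal sets yields a consistent link with a linear regret bound.

Their theory treats losses that evaluate the hypothesis at one instance at a time, but many losses evaluate it at several. A label may say that two documents belong together, or it may jointly score a group of pixels, each classified from its own features. The same instance then appears in many examples and must receive the same prediction in all of them. Thickening breaks down in this setting: already for binary classification with "same class" labels, a single optimal set runs through every possible decision boundary (§2.2).

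For submodular losses there is a classical remedy. Let $\ell$ score $k$ reports from a finite set $\mathcal R$, and let $\mu_1,\dots,\mu_k$ be distributions on $\mathcal R$. The *convex closure* $\ell^-(\mu)$ is the least expected loss over all couplings of the $\mu_i$. Given a linear order on $\mathcal R$, the *Lovász extension* $\hat\ell(\mu)$ is the expected loss when all the $\mu_i$ are cut at the same random quantile. The two agree exactly when $\ell$ is submodular in that order [14, 1], and then one threshold links all scores at once. Analogous extensions are known for bisubmodular [18], skew bisubmodular [7] and L-convex functions [6]. Each starts from an order that is part of the definition of the class.

Our first result is that no such structure needs to be assumed. The existence of a convex embedding forces it, up to a Lipschitz change of variables.

**Theorem 1.** *A discrete loss $\ell$ is embedded by some convex surrogate if and only if there are a linear order on $\mathcal R$ and a Lipschitz map $\rho:\Delta_{\mathcal R}\to\Delta_{\mathcal R}$ such that*
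$$\hat\ell(\rho(\mu_1),\dots,\rho(\mu_k))\le \ell^-(\mu_1,\dots,\mu_k)\qquad\text{for all }\mu_1,\dots,\mu_k\in\Delta_{\mathcal R}.$$
*If $\ell$ is rational-valued and no such order and map exist, then minimizing empirical $\ell$-risk is NP-hard.*

We derive it from a link construction that applies to any Lipschitz embedding, and in particular to any polyhedral one.

**Theorem 2.** *Let $L$ be a convex, $\beta$-Lipschitz surrogate that embeds a discrete loss $\ell$. There are a linear order on $\mathcal R$ and an $H\beta$-Lipschitz map $\rho$ from surrogate reports to $\Delta_{\mathcal R}$, with $H$ depending only on $\ell$, such that the $t$-quantile $\psi_t(u)$ of $\rho(u)$ satisfies*
$$\int_0^1 \ell(\psi_t(u_1),\dots,\psi_t(u_k))\,dt\le L(u_1,\dots,u_k)\qquad\text{for all }u_1,\dots,u_k. \tag{1}$$

It follows that the expected target regret is at most the surrogate regret on every data distribution. Moreover, each surrogate report is $\epsilon$-far from the decision boundaries for all but an $O(\epsilon)$ fraction of thresholds (§4.3).

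Which losses have embeddings is essentially known from valued constraint satisfaction. Kolmogorov, Thapper and Živný [11] characterize when the convex closure is an exact relaxation, and Thapper and Živný [20] prove NP-hardness in all other cases. The last sentence of Theorem 1 rests on their work. The rounding it provides is a separate random table for each denominator, with no relation between nearby inputs. Dalmau, Krokhin and Manokaran [3] identify Lipschitz roundings as the key to constant-factor approximation and, following [12], construct them for particular languages. To our knowledge, neither a Lipschitz rounding nor a threshold rounding was known for general tractable languages.

The proof has two parts. In §3 we extract an order from the embedding and show that the loss is locally submodular in that order. In §4 we define $\rho$ by a linear program and show that its Lipschitz constant does not grow with the size of the program. We give applications in §5, including a case of a conjecture from [3], and close with open questions.

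## 2 Setting

### 2.1 Notation and Losses

Fix a finite label set $\mathcal Y$ and an arity $k\ge1$. A *loss* with report set $\mathcal U$ is a map $L:\mathcal U^k\to\mathbb R^{\mathcal Y}_+$. Inequalities between loss vectors hold label by label, and maps on reports act on tuples coordinatewise.

A *discrete* loss has a finite report set and is written $\ell:\mathcal R^k\to\mathbb R_+^{\mathcal Y}$. A *convex surrogate* has a convex report set $\mathcal U\subseteq\mathbb R^d$, and each $L(\cdot)_y$ is jointly convex. It is $\beta$-*Lipschitz* if each $L(\cdot)_y$ is $\beta$-Lipschitz in each argument, for a fixed norm on $\mathbb R^d$. We write $\Delta_{\mathcal R}$ for the distributions on $\mathcal R$, with the norm $\|\cdot\|_1$, and $\delta_a$ for the point mass at $a$.

A data distribution $\mathcal D$ is any distribution on $\mathcal X^k\times\mathcal Y$, where $\mathcal X$ is a measurable space of instances. Instances may repeat within an example. We call $\mathcal D$ *finite* if $\mathcal X$ is finite. For a measurable hypothesis $h:\mathcal X\to\mathcal U$, the risk, Bayes risk and regret are
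$$L(h;\mathcal D)=\mathbb E\,L(h(X_1),\dots,h(X_k))_Y,\qquad \underline L(\mathcal D)=\inf_h L(h;\mathcal D),\qquad R_L(h;\mathcal D)=L(h;\mathcal D)-\underline L(\mathcal D).$$
The setting of [5] is $k=1$. Minimizing $\ell(\cdot\,;\mathcal D)$ for finite $\mathcal D$ is the valued constraint satisfaction problem for the language $\{\ell(\cdot)_y\}_{y\in\mathcal Y}$.

The convex closure $\ell^-(\mu_1,\dots,\mu_k)_y$ is the minimum of $\mathbb E\,\ell(A_1,\dots,A_k)_y$ over random tuples with $A_i\sim\mu_i$. By linear programming duality, there are finite sets $\Lambda_y$ such that
$$\ell^-(\mu_1,\dots,\mu_k)_y=\max_{\lambda\in\Lambda_y}\sum_{i=1}^k\langle\lambda_i,\mu_i\rangle. \tag{2}$$
Thus $\ell^-$ is a Lipschitz convex surrogate on $\Delta_{\mathcal R}$.

### 2.2 Threshold Links

Given a linear order on $\mathcal R$ and $t\in(0,1)$, let $q_t(\nu)$ be the first report $a$ with $\sum_{b\le a}\nu_b\ge t$. The Lovász extension is the continuous function
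$$\hat\ell(\nu_1,\dots,\nu_k)=\int_0^1\ell(q_t(\nu_1),\dots,q_t(\nu_k))\,dt .$$
Since $q_t(\nu)$ has law $\nu$ for uniform $t$, we have $\ell^-\le\hat\ell$.

**Definition 1 (Threshold link).** A *threshold link* is a family $\psi_t=q_t\circ\rho$, $t\in(0,1)$, given by an order on $\mathcal R$ and a map $\rho:\mathcal U\to\Delta_{\mathcal R}$.

The threshold is drawn once, so the output $\psi_t\circ h$ is an ordinary deterministic hypothesis.

To see why a family of links is needed, take $k=2$ and $\mathcal R=\{-1,1\}$. Let the labels $y=\pm1$ have loss $\mathbb 1\{r_1\ne y\}$, and let a third label, "same", have loss $\mathbb 1\{r_1\ne r_2\}$. The natural surrogate assigns them $\frac12(1-yu_1)_+$ and $\frac12|u_1-u_2|$. A single consistent link cannot be constant, so it separates points $u_1,u_2$ that are arbitrarily close. On one example labeled "same", these points have surrogate regret near $0$ and target regret $1$. Meunier et al. [16] find the same obstruction in adversarial classification. Cutting at a uniform point of $[-1,1]$, on the other hand, satisfies (1).

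### 2.3 Embedding

We use the form of the definition given after Proposition 1 of [5], with finite data distributions in place of label distributions.

**Definition 2 (Representative set).** A set $\mathcal S$ of reports is *representative* for a loss if, for every finite $\mathcal D$, some $\mathcal S$-valued hypothesis attains the Bayes risk.

**Definition 3 (Embedding).** A surrogate $L$ *embeds* $\ell$ if there are a representative set $\mathcal S$ for $\ell$ and an injection $\varphi:\mathcal S\to\mathcal U$ such that (i) $L(\varphi(r))=\ell(r)$ for all $r\in\mathcal S^k$, and (ii) $\varphi(\mathcal S)$ is representative for $L$.

An embedding has $\underline L(\mathcal D)=\underline\ell(\mathcal D)$ for all finite $\mathcal D$. It therefore remains an embedding on any smaller representative set, and we always take $\mathcal S$ to be minimal under inclusion.

## 3 Embeddings and Local Submodularity

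In this section we construct the order, culminating in Proposition 1. Throughout, $L$ is a convex surrogate that embeds $\ell$ via $\varphi:\mathcal S\to\mathcal U$.

### 3.1 Averaging reports

On a finite set of surrogate reports, a randomized link always exists.

**Lemma 1.** *Let $M$ be either $L$ or $\ell$, and let $Z$ be a finite set of reports of $M$. There is a random map $g:Z\to\mathcal S$ with $\mathbb E\,\ell(g(z))\le M(z)$ for all $z\in Z^k$.*

*Proof.* Consider the finite game in which one player picks $g$, the other picks $(z,y)$, and the first pays $\ell(g(z))_y-M(z)_y$. A mixed strategy of the second player is a data distribution $\mathcal D$ with $\mathcal X=Z$. The best response pays $\underline\ell(\mathcal D)-M(\mathrm{id};\mathcal D)\le0$. The minimax theorem gives the claim. ∎

**Lemma 2.** *If a random map $g:\mathcal S\to\mathcal S$ satisfies $\mathbb E\,\ell(g(r))\le\ell(r)$ for all $r\in\mathcal S^k$, then $g$ is almost surely the identity.*

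*Proof.* If $h$ is an optimal $\mathcal S$-valued hypothesis, then so is $g\circ h$ for each $g$ of positive probability. Hence $g(\mathcal S)$ is representative, and $g$ is a permutation by minimality.

The two sides of the assumed inequality now have the same sum over $r$, so equality holds for every $r$. Expanding the square gives $\sum_r\mathbb E(\ell(g(r))_y-\ell(r)_y)^2=0$. Thus $g$ lies in the group $G$ of permutations of $\mathcal S$ that preserve $\ell$.

It remains to show that $G$ is trivial. Let $z(a)=|G|^{-1}\sum_{\sigma\in G}\varphi(\sigma(a))$. Convexity gives $L(z(r))\le\ell(r)$. Let $g'$ be given by Lemma 1 on $z(\mathcal S)$. Then $g'\circ z$ satisfies the hypothesis of this lemma, so it is a permutation. It is also constant on the orbits of $G$, so these orbits are singletons. ∎

Say that a random operation $g:\mathcal S^m\to\mathcal S$ *improves* a function $F:\mathcal S^j\to\mathbb R$ if
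$$\mathbb E\,F(g(r^1,\dots,r^m))\le\tfrac1m\big(F(r^1)+\dots+F(r^m)\big)\qquad\text{for all }r^1,\dots,r^m\in\mathcal S^j .$$
Such operations are called fractional polymorphisms in [11, 20].

Apply Lemma 1 to the points $\frac12(\varphi(a)+\varphi(b))$, and let $f(a,b)$ be the image of this point. The random operation $f$ is commutative and improves every $\ell(\cdot)_y$. By Lemma 2, it also satisfies $f(a,a)=a$. We use no other property of $f$.

Call a function $f$-*convex* if $f$ improves it. This class contains the constants and is closed under nonnegative combinations, repeating arguments, and adding dummy arguments. It is closed under fixing an argument, since $f(a,a)=a$. It is also closed under minimizing over an argument, by applying $f$ to the two minimizers.

### 3.2 Cells

Let $\mathcal C\subseteq\mathbb R^{\mathcal S}$ be the cone of $f$-convex functions of one argument. Write $\mathcal C^\circ$ for its relative interior and $\mathcal A=\mathcal C-\mathcal C$ for its span. Note that $\mathcal C^\circ+\mathcal C\subseteq\mathcal C^\circ$.

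**Definition 4 (Cell, edge).** A *cell* is a set $\arg\min V\subseteq\mathcal S$ with $V\in\mathcal C^\circ$. An *edge* is a cell with two elements.

For example, let $\mathcal S=\{-1,0,1\}$, and let $f$ round $(a+b)/2$ toward or away from zero according to a fair coin. Then $\mathcal C$ consists of the convex functions, and the edges are $\{-1,0\}$ and $\{0,1\}$.

The following consequence of linear programming duality supplies elements of $\mathcal C$. See §A for the proof.

**Lemma 3.** *Let $\mathcal G$ be a finite set of $f$-convex functions, let $V\in\mathbb R^{\mathcal S}$, and let $a_1,\dots,a_m\in\mathcal S$. At least one of the following holds.*

1. *Some random $g:\mathcal S^m\to\mathcal S$ improves every function in $\mathcal G$ and has $\mathbb E\,V(g(a_1,\dots,a_m))<\frac1m\sum_jV(a_j)$.*
2. *For some $W\in\mathcal C$, every $a_j$ minimizes $V+W$.*

Identify a report $a$ with the functional $w\mapsto w(a)$ on $\mathcal A$. Each cell $T$ then spans a polytope $\operatorname{conv}T$, on which the elements of $\mathcal A$ are the linear functions. Two distributions have the same *barycenter* if they give the same expectation to every $w\in\mathcal A$.

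**Lemma 4.** *Let $T$ be a cell.*

1. *If $a,b\in T$, then $f(a,b)\in T$ almost surely, and $\mathbb E\,w(f(a,b))=\frac12(w(a)+w(b))$ for all $w\in\mathcal A$.*
2. *The elements of $T$ are distinct vertices of $\operatorname{conv}T$, and the vertex set of every nonempty face is a cell.*

*Proof.* Write $T=\arg\min V$ with $V\in\mathcal C^\circ$. Since $\mathbb E\,V(f(a,b))\le\min V$, we have $f(a,b)\in T$. For small $\epsilon>0$, both $V+\epsilon w$ and $V-\epsilon w$ are $f$-convex, which gives the equality for $w$.

Next, apply Lemma 3 with $m=1$ to the functions $\ell(\cdot)_y$, a report $a$, and the indicator of $a$. Lemma 2 excludes the first alternative. Hence some $W\in\mathcal C$ has $W(a)+1\le W(b)$ for all $b\ne a$, so $a$ is a vertex distinct from all other reports. Finally, the minimizers of $w\in\mathcal A$ on $T$ form the cell $\arg\min(V+\epsilon w)$ for small $\epsilon>0$. ∎

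Two standard facts about polytopes now apply. Every cell is connected by its edges. Also, an element of a cell maximizes $w\in\mathcal A$ on that cell if no edge of the cell leads from it to a larger value.

### 3.3 Ordering the reports

Fix one value $f_0$ of $f$ that has positive probability. For an edge $e=\{a,b\}$, let $e^1=f_0(a,b)$ and let $e^0$ be the other endpoint. By Lemma 4, $f(a,b)=e^{s}$ for a fair bit $s$ determined by $f$. We call this random bit the *color* of $e$, identifying bits that are almost surely equal. Every color equals $1$ when $f=f_0$.

For a color $s$, let $\mathcal K_s$ be the convex cone of differences $F_0-F_1$, where $F_0,F_1\in\mathcal C$ satisfy
$$\mathbb E\,F_s(f(a,b))\le\tfrac12\big(F_0(a)+F_1(b)\big)\qquad\text{for all }a,b\in\mathcal S. \tag{3}$$
This cone records how one argument can interact with an edge in another. Indeed, if $F$ is $f$-convex in two arguments and $e$ has color $s$, then applying $f$ to $(a,e^0)$ and $(b,e^1)$ gives
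$$F(\cdot,e^0)-F(\cdot,e^1)\in\mathcal K_s. \tag{4}$$

Choose $\theta_s$ in the relative interior of $\mathcal K_s$. On a cell, this one function controls all interactions of color $s$.

**Lemma 5.** *For every color $s$, the following hold.*

1. *Every function of $\theta_s$ belongs to $\mathcal A$.*
2. *On each cell, every $\xi\in\mathcal K_s$ is a nondecreasing function of $\theta_s$.*
3. *Every edge has $\theta_s(e^0)\le\theta_s(e^1)$, with equality unless its color is $s$.*

*Proof.* Let $\xi=F_0-F_1\in\mathcal K_s$ and $c\in\mathbb R$. The function $\min(F_0,F_1+c)$ is $f$-convex. If the same term attains the minimum at $a$ and $b$, this follows from $F_0,F_1\in\mathcal C$. Otherwise it follows from (3), commutativity, and $\mathbb E s=\frac12$. Subtracting $F_1$ shows that $\min(\xi,c)\in\mathcal A$. These functions span all functions of $\xi$, which proves (1).

We next claim that, for $a,b$ in a common cell,
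$$\xi(f(a,b))=\max(\xi(a),\xi(b))\qquad\text{whenever }s=1. \tag{5}$$
Assume $\xi(a)\le\xi(b)$. The indicator of $\xi\notin\{\xi(a),\xi(b)\}$ lies in $\mathcal A$, so Lemma 4(1) gives $\xi(f(a,b))\le\xi(b)$. Substitute $F_s=F_0-s\xi$ into (3) and apply Lemma 4(1) to $F_0$. This yields $\mathbb E[s\,\xi(f(a,b))]\ge\frac12\xi(b)$, and (5) follows.

For (2), choose $\epsilon>0$ with $\xi'=\theta_s-\epsilon\xi\in\mathcal K_s$. Suppose $a,b$ lie in a cell and $\theta_s(a)\le\theta_s(b)$, and put $b'=f_0(a,b)$. By (5), we have $\theta_s(b')=\theta_s(b)$, $\xi(b')\ge\xi(b)$ and $\xi'(b')\ge\xi'(b)$. Both inequalities must be equalities. Hence $\xi(b)=\xi(b')\ge\xi(a)$.

For (3), applying (5) at $f_0$ shows that $e^1$ maximizes $\theta_s$ on $e$. Suppose $e$ has a color $s'\ne s$. As both bits are fair, the event $\{s=1,\ s'=0\}$ has positive probability. Applying (5) on this event shows that $e^0$ maximizes $\theta_s$ as well. ∎

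**Definition 5 (Order, chain).** Let $\theta=\sum_s\theta_s$, and fix a linear order on $\mathcal S$ in which $\theta$ is nondecreasing. A *chain* is a subset of a cell on which every $\theta_s$ is nondecreasing.

**Lemma 6.** *In a cell $T$, the first element minimizes every $\theta_s$ and the last maximizes every $\theta_s$. Every point of $\operatorname{conv}T$ is the barycenter of a distribution on a chain in $T$.*

*Proof.* The last element $a$ maximizes $\theta$ on $T$. Along an edge at most one $\theta_s$ changes, so no edge of $T$ leaving $a$ increases any $\theta_s$. Hence $a$ maximizes each of them on $T$. The first element is handled symmetrically.

For the second claim, induct on $|T|$. A point of $\operatorname{conv}T$ other than $a$ lies on a segment from $a$ to a point of a proper face. Represent the latter by a chain in that face, and add $a$ to the chain. ∎

Call a function on a product of finite subsets of $\mathbb R$ *submodular* if its mixed second differences at adjacent values are nonpositive. The next lemma is the precise sense in which an embeddable loss is locally submodular. Its proof, in §B, uses the fact that edges of different colors do not interact.

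**Lemma 7.** *Let $T_1,\dots,T_k$ be cells and let $y\in\mathcal Y$. There are $w_i\in\mathcal A$ and submodular functions $G_s$ on $\prod_i\theta_s(T_i)$ such that*
$$\ell(r)_y=\sum_iw_i(r_i)+\sum_sG_s(\theta_s(r_1),\dots,\theta_s(r_k))\qquad\text{for all }r\in T_1\times\dots\times T_k .$$

We combine it with the Lorentz inequality [13, 1]: among couplings of given marginals, the expectation of a submodular function is minimized when all coordinates are nondecreasing functions of one uniform variable.

**Proposition 1.** *For each $i$, let $\nu_i$ be supported on a cell $T_i$, and let $\tilde\nu_i$ be supported on a chain in $T_i$ and have the same barycenter. Then $\hat\ell(\tilde\nu_1,\dots,\tilde\nu_k)\le\ell^-(\nu_1,\dots,\nu_k)$.*

*Proof.* Fix $y$ and any coupling $(A_i)$ of the $\nu_i$. Let $B_i=q_t(\tilde\nu_i)$ with $t$ uniform, and compare the two tuples using Lemma 7. The terms $w_i$ have equal expectations because the barycenters agree. By Lemma 5(1), $\theta_s(B_i)$ has the same law as $\theta_s(A_i)$. It is nondecreasing in $t$ because $\tilde\nu_i$ is supported on a chain. The Lorentz inequality, applied to each $G_s$, gives $\mathbb E\,\ell(B)_y\le\mathbb E\,\ell(A)_y$. ∎

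Lemmas 1–3 adapt standard duality and core arguments for valued constraints [8, 20]. The idea of studying unary functions through their sets of minimizers is due to Thapper and Živný [20]. Kolmogorov [10] extracts a total order in the special case of symmetric tournament pairs, where every pair of reports is an edge.

## 4 Consistency and Regret Transfer via Lipschitz Links

By Proposition 1, thresholding loses nothing on chains. It remains to map all surrogate reports to distributions on chains, continuously and without increasing the loss. These distributions do not form a convex set, but a suitable linear objective selects them.

### 4.1 The construction

Fix $V\in\mathcal C^\circ$ and list $\mathcal S$ as $a_1,\dots,a_n$. For $\nu\in\Delta_{\mathcal S}$, let
$$c(\nu)=\big(\langle V,\nu\rangle,\ -\langle\theta^2,\nu\rangle,\ \nu_{a_1},\dots,\nu_{a_n}\big).$$

**Construction 1.** *Given a finite set $Z\subseteq\mathcal U$, call a map $\rho:Z\to\Delta_{\mathcal S}$ feasible if $\ell^-(\rho(z))\le L(z)$ for all $z\in Z^k$. Let $\rho_Z$ be a feasible map that minimizes $\sum_{z\in Z}c(\rho(z))$ lexicographically.*

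The feasible maps form a polytope by (2). It is nonempty, since it contains the map sending $z$ to the law of $g(z)$ from Lemma 1.

**Lemma 8.** *Every value of $\rho_Z$ is supported on a chain. Consequently $\hat\ell(\rho_Z(z))\le L(z)$ for all $z\in Z^k$.*

*Proof.* Write $\rho=\rho_Z$. Suppose the support $\{b_1,\dots,b_m\}$ of some $\rho(z_0)$ lies in no cell. Apply Lemma 3 to $V$ and these reports, with $\mathcal G$ consisting of $V$ and all $\ell(\cdot)_y$. The second alternative is impossible because $V+W\in\mathcal C^\circ$. Let $g$ be given by the first.

Let $Q\nu$ be the law of $g$ applied to $m$ independent draws from $\nu$. Applying $g$ to $m$ independent draws from an optimal coupling shows that
$$\ell^-(Q\nu_1,\dots,Q\nu_k)\le\ell^-(\nu_1,\dots,\nu_k),$$
so $Q\circ\rho$ is feasible. Moreover $\langle V,Q\nu\rangle\le\langle V,\nu\rangle$ for all $\nu$. This is strict at $\rho(z_0)$, where the draw $(b_1,\dots,b_m)$ has positive probability. We have contradicted the optimality of $\rho$, so every support lies in a cell.

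Now use Lemma 6 to replace each $\rho(z)$ by a distribution $\tilde\rho(z)$ on a chain in the same cell, with the same barycenter. The map $\tilde\rho$ is feasible by Proposition 1 and $\ell^-\le\hat\ell$. The replacement preserves the expectation of $V$ and the law of each $\theta_s$. By the Lorentz inequality, it does not decrease the expectation of any term of $\theta^2=\sum_{s,s'}\theta_s\theta_{s'}$.

Suppose the support of some $\rho(z)$ is not a chain. It contains $a<b$ with $\theta_s(a)>\theta_s(b)$ for some $s$. As $\theta(a)\le\theta(b)$, some $s'$ has $\theta_{s'}(a)<\theta_{s'}(b)$. Exchanging a little mass between these two oppositely ordered pairs increases the expectation of $\theta_s\theta_{s'}$ and preserves its two marginals. This term therefore increases strictly under the replacement, which again contradicts optimality.

The last claim is Proposition 1 with $\tilde\nu_i=\nu_i$. ∎

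### 4.2 Lipschitz continuity

The sensitivity constants of the program in Construction 1 could grow with $|Z|$. The key observation is that each value $\rho_Z(z)$ also solves a small program whose constraint matrix depends only on $\ell$.

We use the following sensitivity theorem ([15]; [19, Theorem 10.5]). For every matrix $A$ there is a constant $H(A)$ with this property: if a linear objective attains its minimum on both $\{Ax\le b\}$ and $\{Ax\le b'\}$, then every minimizer $x$ on the first set satisfies $\|x-x'\|_1\le H(A)\|b-b'\|_\infty$ for some minimizer $x'$ on the second.

**Lemma 9.** *There is a constant $H$, depending only on $\ell$, such that $\rho_Z$ is $H\beta$-Lipschitz for every finite $Z$ whenever $L$ is $\beta$-Lipschitz.*

*Proof.* Write $\rho=\rho_Z$. For $z\in Z$, let $B(z)$ be the set of $\nu\in\Delta_{\mathcal S}$ that can replace $\rho(z)$ in any *one* argument of any feasibility constraint. By (2), $B(z)$ is cut out of $\Delta_{\mathcal S}$ by the inequalities
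$$\langle\lambda_i,\nu\rangle\le\min_{(z_j)_{j\ne i}\in Z^{k-1}}\Big[L(z_1,\dots,z_{i-1},z,z_{i+1},\dots,z_k)_y-\sum_{j\ne i}\langle\lambda_j,\rho(z_j)\rangle\Big],$$
one for each $y\in\mathcal Y$, $\lambda\in\Lambda_y$ and $i\le k$. The left sides depend on neither $z$ nor $Z$. Each right side is a minimum of $\beta$-Lipschitz functions of $z$, and so is $\beta$-Lipschitz.

Clearly $\rho(z)\in B(z)$. We claim that it minimizes $c$ lexicographically over $B(z)$. Take $\nu\in B(z)$, and change $\rho$ at $z$ alone to $(1-\frac1k)\rho(z)+\frac1k\nu$. Consider a constraint in which $z$ occupies the set $I$ of arguments. Its new tuple of distributions is a convex combination of the old tuple, with weight $1-|I|/k$, and the $|I|$ tuples having $\nu$ in a single argument, each with weight $1/k$. All of these satisfy the constraint. Since $\ell^-$ is convex, the changed map is feasible. The objective changes by $\frac1k(c(\nu)-c(\rho(z)))$, which proves the claim.

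Fix $z,z'\in Z$. As $c$ is injective, for small $\eta>0$ the points $\rho(z)$ and $\rho(z')$ are the unique minimizers of the linear objective $\sum_j\eta^jc_j$ on the polytopes $B(z)$ and $B(z')$. The sensitivity theorem gives $\|\rho(z)-\rho(z')\|_1\le H\beta\|z-z'\|$. Maximizing over the finitely many choices of $\mathcal S$ makes $H$ depend on $\ell$ alone. ∎

*Proof of Theorem 2.* Extend the order from $\mathcal S$ to $\mathcal R$ arbitrarily. Take finite sets $Z_1\subseteq Z_2\subseteq\cdots$ whose union is dense in $\mathcal U$. By a diagonal argument, a subsequence of the $\rho_{Z_j}$ converges at every point of the union. The limit is $H\beta$-Lipschitz by Lemma 9, so it extends to an $H\beta$-Lipschitz map $\rho:\mathcal U\to\Delta_{\mathcal S}$. Lemma 8 and the continuity of $\hat\ell$ and $L$ give $\hat\ell(\rho(u))\le L(u)$ on $\mathcal U^k$, which is (1). ∎

The link inverts the embedding. Indeed, Lemma 2 applied to $a\mapsto\psi_t(\varphi(a))$ shows that $\rho(\varphi(a))=\delta_a$ for all $a\in\mathcal S$.

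For Theorem 1 we use the following published result. For a finite set of rational-valued functions on a finite domain, either the valued constraint satisfaction problem is NP-hard, or some random commutative binary operation improves all the functions [20]. In the latter case, for every $m\ge2$ they are all improved by a random $m$-ary operation that is invariant under permuting its arguments [10, 11].

*Proof of Theorem 1.* The point masses embed $\ell$ in $\ell^-$ exactly when
$$\ell^-(h;\mathcal D)\ge\underline\ell(\mathcal D)\qquad\text{for all finite }\mathcal D\text{ and all }h:\mathcal X\to\Delta_{\mathcal R}. \tag{6}$$
If (6) holds, Theorem 2 applied to $\ell^-$ supplies the order and the map. Conversely, such an order and map imply (6) by thresholding $\rho\circ h$, so $\ell^-$ is a convex embedding.

Now suppose some convex $L$ embeds $\ell$. Let $g:\mathcal R\to\mathcal S$ be given by Lemma 1 with $M=\ell$, and put $\bar\varphi(\mu)=\sum_a\mu_a\,\mathbb E\,\varphi(g(a))$. Jensen's inequality gives $L(\bar\varphi(\mu_1),\dots,\bar\varphi(\mu_k))\le\ell^-(\mu_1,\dots,\mu_k)$. As $\underline L=\underline\ell$ on finite distributions, (6) follows.

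Finally, suppose $\ell$ is rational-valued and is improved by a random commutative operation. Given a finite $\mathcal D$ and a rational-valued $h$, choose rational optimal couplings for all examples. Let $m\ge2$ be a common denominator of these couplings and of $h$. Write each $h(x)$ as a multiset of $m$ reports, and apply a permutation-invariant $m$-ary operation that improves $\ell$. The resulting hypothesis has expected risk at most $\ell^-(h;\mathcal D)$. By continuity, (6) holds. So if (6) fails, the problem is NP-hard. ∎

### 4.3 Surrogate regret bounds and separation

Let $\psi_t$ be the link of Theorem 2, and put $\kappa=|\mathcal S|H\beta$.

**Corollary 1.** *For every data distribution $\mathcal D$ and hypothesis $h$,*
$$\int_0^1R_\ell(\psi_t\circ h;\mathcal D)\,dt\le R_L(h;\mathcal D).$$
*Moreover, for every $u\in\mathcal U$ and $\epsilon>0$, the link $\psi_t$ is constant on the closed $\epsilon$-ball around $u$ for all $t$ outside a set of measure at most $\kappa\epsilon$.*

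*Proof.* Integrating (1) gives $\int\ell(\psi_t\circ h;\mathcal D)\,dt\le L(h;\mathcal D)$. Composing any discrete hypothesis with the random map $\mathcal R\to\mathcal S$ of Lemma 1, and then with $\varphi$, shows that $\underline L(\mathcal D)\le\underline\ell(\mathcal D)$. The regret bound follows.

On the ball, each cumulative sum of $\rho$ stays within $H\beta\epsilon/2$ of its value at $u$. The quantile is constant unless $t$ is that close to one of these $|\mathcal S|$ values. ∎

The second statement takes the place of the separated links of [5]. It also transfers stability: two surrogate hypotheses $h,h'$ give different predictions at $x$ with probability at most $\kappa\|h(x)-h'(x)\|$.

## 5 Applications

We first illustrate the link on a known surrogate. We then give three consequences that rely on its monotonicity in $t$ or its continuity in $u$.

### 5.1 The Lovász hinge

Let $J$ be an increasing submodular set function on $\{1,\dots,k\}$ with $J(\emptyset)=0$. For $y\in\{-1,1\}^k$, the Lovász hinge [21] is
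$$L(u)_y=\int_0^\infty J(\{i:1-u_iy_i>\tau\})\,d\tau .$$
Its restriction to $\{-1,0,1\}^k$ is the structured abstain loss of [4], namely $\ell(r)_y=J(\{i:r_iy_i\le0\})+J(\{i:r_iy_i<0\})$. Fixed thresholds are not always calibrated for this loss, and the links of [4] have an intricate geometry.

Place $0$ first in the order, clip $u$ to $[-1,1]$, and let $\rho(u)=(1-|u|)\delta_0+|u|\delta_{\operatorname{sgn}u}$. Then $\psi_t$ abstains when $|u|\le1-t$. Clipping does not increase $L$, and splitting the integral at $\tau=1$ gives (1) with equality on $[-1,1]^k$. This is the bisubmodular extension of [18].

Theorem 2 provides a link of the same form where no such formula is at hand. For example, it covers every rational-valued loss that is submodular on an arbitrary finite lattice, since a fair choice between meet and join improves it.

### 5.2 Choosing the threshold

By Markov's inequality, a random threshold has target regret at most $2R_L(h;\mathcal D)$ with probability at least $\frac12$. One can therefore draw a few thresholds and choose among them on held-out data. When the Bayes hypothesis is well identified, the median suffices. Let $\operatorname{dist}(g,g')=\sum_i\Pr[g(X_i)\ne g'(X_i)]$, and let $\ell_{\max}$ be the largest value of $\ell$.

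**Corollary 2.** *Suppose $g^*$ is optimal for $\mathcal D$, and $\operatorname{dist}(g,g^*)\le C\,R_\ell(g;\mathcal D)$ for all $\mathcal S$-valued $g$. Then $R_\ell(\psi_{1/2}\circ h;\mathcal D)\le2C\ell_{\max}R_L(h;\mathcal D)$ for all $h$.*

*Proof.* If $\psi_{1/2}(u)\ne a$, then by monotonicity $\psi_t(u)\ne a$ for all $t$ on one side of $\frac12$. Hence
$$\operatorname{dist}(\psi_{1/2}\circ h,g^*)\le2\int_0^1\operatorname{dist}(\psi_t\circ h,g^*)\,dt\le2C\,R_L(h;\mathcal D).$$
Finally, $R_\ell(g;\mathcal D)\le\ell_{\max}\operatorname{dist}(g,g^*)$ for every $g$. ∎

The assumption holds, for some $C$, on every finite distribution with a unique $\mathcal S$-valued optimum.

### 5.3 Disagreement penalties

One often adds to the risk a penalty $\operatorname{cut}(g)=\sum_{x,x'}w_{xx'}\mathbb 1\{g(x)\ne g(x')\}$ with weights $w_{xx'}\ge0$. This can destroy tractability. Already for $k=1$ it yields uniform metric labeling, which is NP-hard but has a constant-factor approximation [9]. Such an approximation exists for every embeddable loss, and the factor affects only the penalty.

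**Corollary 3.** *Let $\ell$ be rational-valued and embedded by a convex surrogate. There are a constant $C$ and a polynomial-time algorithm that, given a rational finite $\mathcal D$ and rational weights, finds $g$ with*
$$\ell(g;\mathcal D)+\operatorname{cut}(g)\le\min_{g'}\big[\ell(g';\mathcal D)+C\operatorname{cut}(g')\big].$$

*Proof.* Use the embedding $L=\ell^-$, and round $\kappa$ up to an integer. The law of $f$ and the functions $V$ and $\theta_s$ can be chosen rational, since the conditions on them are rational linear inequalities. Minimize
$$\ell^-(h;\mathcal D)+\kappa\sum_{x,x'}w_{xx'}\|h(x)-h(x')\|_1$$
by linear programming. Point masses show that the value is at most the claimed bound with $C=2\kappa$.

Run Construction 1 on $Z=h(\mathcal X)$, which takes $|\mathcal S|+2$ linear programs of polynomial size. By Lemmas 8 and 9, as in Corollary 1, the average penalized risk of $q_t\circ\rho_Z\circ h$ is at most this value. There are at most $|\mathcal S||Z|$ distinct hypotheses as $t$ varies, and we return the best. ∎

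Dalmau, Krokhin and Manokaran [3, §3.1] conjecture that adding the equality relation to a constraint language preserves constant-factor approximability. Corollary 3 confirms this for every language on the tractable side of the dichotomy of [20].

### 5.4 The structure of optimal hypotheses

The minimum cuts of a graph are described by constraints on pairs of vertices [17]. A local description of this kind exists for every embeddable loss.

**Corollary 4.** *Let $\ell$ be embedded by a convex surrogate, and let $\mathcal S$ be a minimal representative set. There is an integer $m$ such that, for every finite $\mathcal D$, a hypothesis $g:\mathcal X\to\mathcal S$ is optimal if and only if, on each set of fewer than $m$ instances, it agrees with some optimal hypothesis.*

*Proof.* Use $L=\ell^-$ and take an integer $m>\max(2,2|\mathcal S|\kappa)$. By Corollary 1, for a set of thresholds of positive measure, $\psi_t$ maps the $(2/m)$-ball around $\delta_a$ to $a$ for all $a\in\mathcal S$ simultaneously.

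Suppose $g$ satisfies the local condition. We show by induction on $|A|$ that it agrees with an optimal hypothesis on every $A\subseteq\mathcal X$. If $|A|\ge m$, choose distinct $x_1,\dots,x_m\in A$, and optimal hypotheses $g_j$ that agree with $g$ on $A\setminus\{x_j\}$. Put $h(x)=\frac1m\sum_j\delta_{g_j(x)}$. By convexity $h$ has zero surrogate regret, so $\psi_t\circ h$ is optimal for almost every $t$. For $x\in A$ we have $\|h(x)-\delta_{g(x)}\|_1\le2/m$, so one of these optimal hypotheses agrees with $g$ on $A$. Taking $A=\mathcal X$ shows that $g$ is optimal. The converse is immediate. ∎

In algebraic terms, the $\mathcal S$-valued optimal sets are closed under a near-unanimity operation. The passage from Lipschitz roundings to such operations is from [3], and the induction is that of Baker and Pixley [2].

## 6 Conclusion

Every Lipschitz convex embedding of a discrete loss comes with a Lipschitz threshold link, however many predictions the loss scores jointly. Several questions remain.

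**Closed forms.** We obtain $\rho$ by compactness. On a bounded report set, running Construction 1 on an $\epsilon$-net and moving each report to its nearest net point gives (1) up to an additive $k\beta\epsilon$. We do not know whether polyhedral embeddings always admit an exact, piecewise-linear $\rho$.

**Dependence on the arity.** The constant $H$ depends on the slopes of $\ell^-$ and may grow with $k$. For the Lovász hinge, one link serves all arities. It would be useful to know whether a single Lipschitz map in Theorem 1 serves all $f$-convex losses.

**Independent instances.** Our notion of embedding quantifies over all distributions on tuples. When the instances in an example are independent, more losses may be embeddable, and their links may take a different form.

## A Proving Lemma 3

Write $a=(a_1,\dots,a_m)$. Minimize $\mathbb E\,V(g(a))$ over distributions on operations $g:\mathcal S^m\to\mathcal S$ that improve every function in $\mathcal G$. This is a finite linear program. A uniformly random coordinate projection $\mathrm{pr}_j$ meets all the improvement constraints with equality and has value $\frac1m\sum_jV(a_j)$.

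If the first alternative fails, this solution is optimal. Duality then gives a nonnegative combination $I(g)$ of terms $F(g(r^1,\dots,r^m))$, with $F\in\mathcal G$, such that
$$V(g(a))+I(g)\ge\frac1m\sum_j\big(V(a_j)+I(\mathrm{pr}_j)\big)\qquad\text{for every operation }g .$$

Viewed as a function of the table $(g(x))_{x\in\mathcal S^m}$, $I$ is $f$-convex. Hence $W(b)=\min\{I(g):g(a)=b\}$ belongs to $\mathcal C$. Since $W(a_j)\le I(\mathrm{pr}_j)$, we obtain
$$(V+W)(b)\ge\frac1m\sum_j(V+W)(a_j)\qquad\text{for all }b\in\mathcal S .$$
The average of $V+W$ over the $a_j$ is thus at most its minimum, so every $a_j$ is a minimizer. ∎

## B Proving Lemma 7

Write $F=\ell(\cdot)_y$, and extend $F$ multilinearly to signed measures on $\mathcal S$. For an edge $e$, let $\partial e=\delta_{e^1}-\delta_{e^0}$.

Place $\partial e$ and $\partial e'$ in two arguments of $F$, and reports in the others. By (4), the value is $\xi(e^0)-\xi(e^1)$ for some $\xi\in\mathcal K_s$, where $s$ is the color of $e'$. Lemma 5(2,3) gives
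$$F(\dots,\partial e,\dots,\partial e',\dots)\le0,\qquad\text{with equality if the colors differ.} \tag{7}$$

**Coordinates on a cell.** Fix $i$ and $s$, and let $v_0<\dots<v_p$ be the values of $\theta_s$ on $T_i$. By Lemma 5(1), the elements of $T_i$ with $\theta_s\in\{v_{j-1},v_j\}$ form a face. This face is connected, so it contains an edge $e_j$ joining the two values. By Lemma 5(3), $e_j$ has color $s$, with $\theta_s(e_j^0)=v_{j-1}$ and $\theta_s(e_j^1)=v_j$.

Let $o_i$ be the first element of $T_i$. For $a\in T_i$, define
$$d_{i,s}(v_j)=\partial e_1+\dots+\partial e_j,\qquad \pi_i(a)=\delta_{o_i}+\sum_sd_{i,s}(\theta_s(a)).$$
The signed measure $\pi_i(a)$ is supported on $T_i$ and has mass one. It integrates every function of $\theta_s$ to the value of that function at $a$. Indeed, $\theta_s(o_i)=v_0$ by Lemma 6, the edges of color $s$ telescope, and the other edges leave $\theta_s$ unchanged. By Lemma 5(2), the measure $\delta_a-\pi_i(a)$ therefore annihilates every cone $\mathcal K_s$.

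**The unary terms.** Place $\delta_a-\pi_i(a)$ in argument $i$ of $F$, and reports from the cells $T_j$ in the others. By (4), the value does not change when another argument moves along an edge. Since cells are connected, the value is a number $w_i(a)$ independent of those reports. By multilinearity, it is the same when the other arguments hold any signed measures of mass one on their cells.

Evaluating at the reports $o_j$ expresses $w_i$ as a one-argument restriction of $F$, minus a constant and functions of the individual $\theta_s$. Hence $w_i$ agrees on $T_i$ with an element of $\mathcal A$. Replacing $\delta_{r_i}$ by $\pi_i(r_i)$ one argument at a time gives
$$F(r)=\sum_iw_i(r_i)+F(\pi_1(r_1),\dots,\pi_k(r_k)).$$

**The submodular terms.** Expand the last term multilinearly. By (7), every term containing edges of two different colors vanishes. Writing $o=(o_1,\dots,o_k)$, what remains is $F(o)+\sum_sG_s(\theta_s(r_1),\dots,\theta_s(r_k))$, where
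$$G_s(x_1,\dots,x_k)=F\big(\delta_{o_1}+d_{1,s}(x_1),\dots,\delta_{o_k}+d_{k,s}(x_k)\big)-F(o).$$
Absorbing $F(o)$ into $w_1$ gives the claimed identity.

Finally, consider a mixed second difference of $G_s$ at adjacent values in two arguments. Realize these two steps by the edges of color $s$ chosen above, and realize the remaining coordinates by any reports with the prescribed values of $\theta_s$. In the corresponding mixed difference of $F$, the terms $w_i$ cancel, and every $G_{s'}$ with $s'\ne s$ is constant. The two mixed differences are therefore equal, and (7) shows that they are nonpositive. ∎
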